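\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\allowdisplaybreaks

\title{A Convex Program for Mixed Linear Regression that Needs Only a Hidden Well-Separated Subset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hand and Joshi showed that a sum-of-norms program solves mixed linear regression when all of the measurements are well-separated and balanced. We ask whether a good subset, in an unknown position, can be enough. We show that it is, if the program is allowed to reweight the data and a nuclear norm is added to the objective. The result is a semidefinite program that needs no initialization, no tuning parameter and no knowledge of the number of classes. It exactly recovers any fixed number $k$ of affinely independent components from $O(d)$ Gaussian measurements, even when these are hidden among arbitrarily many adversarial measurements whose hyperplanes meet the convex hull of the components. Recovery is stable to bounded noise. The constant in $O(d)$ is exponential in $k$, and in the worst case it must be: for simplices of aspect ratio at most $\kappa$, where $\kappa\ge 4k^2$, the sample complexity of this problem is $\kappa^{\Theta(k)}d$. The same program solves max-linear regression without an anchor.

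\smallskip\noindent
\emph{Keywords:} mixed linear regression; semi-random models; semidefinite programming; sum of norms; max-linear regression.
\end{abstract}

\section{Introduction}

We consider the problem of finding distinct vectors $\beta_1,\dots,\beta_k\in\R^d$, $k\ge2$, from unlabeled measurements $\{(a_i,b_i)\}_{i=1}^m\subset\R^d\times\R$. A measurement is \emph{pure}, of class $p$, if
\begin{equation}\label{problem}
a_i^\top\beta_p=b_i .
\end{equation}
It is \emph{consistent} if $a_i^\top z=b_i$ for some $z$ in $K=\mathrm{conv}\{\beta_1,\dots,\beta_k\}$. In mixed linear regression every measurement is pure. Consistent measurements also cover data points that belong partly to several classes.

Hand and Joshi \cite{HJ}, building on convex clustering \cite{Hocking}, give each measurement its own variable $z_i\in\R^d$ and minimize $\sum_{i,j}\|z_i-z_j\|_2$ subject to $a_i^\top z_i=b_i$. They prove that each $z_i$ equals the vector of its class if the data is pure, each class spans $\R^d$, and two conditions hold. Well-separation asks that every $a_i$ in class $p$ be nearly parallel to a certain direction. Balance asks that the deviations from that direction cancel exactly. Both are conditions on the whole data set, and a single additional correct measurement can violate them. This suggests a question. \emph{Is there a convex program that succeeds as soon as some of the measurements are well-separated and balanced, without being told which?}

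For two classes, the lifted programs in \cite{CYC} and, when $\beta_2=-\beta_1$, in \cite{CL} are exact with $O(d)$ random measurements. Additional pure measurements do not harm them, since these only add valid constraints. For three or more classes, the efficient methods estimate moments of an i.i.d.\ sample \cite{YCS,LL,DK}. Their sample complexity can be nearly linear in $d$ \cite{YCS,LL}, and Cao, Qi and Wang \cite{CQW} recently obtained exact recovery in time polynomial in both $d$ and $k$. None of these guarantees applies when most of the data is chosen by an adversary. The algebraic method of \cite{VMS} tolerates additional pure measurements, but it needs on the order of $d^k$ of them. List-decodable regression \cite{KKK} tolerates arbitrary additions, but the exponent of $d$ in its cost grows as the fraction of good data falls.

Random instances hidden among adversarial but truthful data are called semi-random \cite{BS}. Reweighting has been used against such adversaries in matrix completion \cite{CG} and sparse recovery \cite{KLLST}. In those problems a convex program was already known to work, and the aim was a faster algorithm. Our objective combines two classical quantities: the maximal distance energy of a set, studied by Bj\"orck \cite{Bjorck}, and a matrix mean criterion from optimal design \cite{Puk}. Our dual certificate joins the one in \cite{HJ} to the usual certificate for the nuclear norm \cite{CR}.

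Our contribution is a convex program that answers the question, for a notion of well-separation so weak that $O(d)$ Gaussian measurements contain a good subset. To our knowledge, for $k\ge3$ this is the first polynomial time method that recovers the components from $O(d)$ random measurements hidden among arbitrarily many others, even if the others are all pure.

\subsection{Convex Program and Main Results}

For a finitely supported probability measure $\mu$ on $\R^d$, define the energy
\[
\cE(\mu)=\iint\|x-y\|_2\,d\mu(x)\,d\mu(y)+\tr\big(\Cov(\mu)^{1/2}\big).
\]
For $Z=(z_1,\dots,z_m)$ and $\theta$ in the probability simplex $\Delta_m$, let $\mu_{Z,\theta}=\sum_i\theta_i\delta_{z_i}$. The method has two steps.
\begin{itemize}
\item[1.] Find a minimizer $Z$ of
\begin{equation}\label{prog}
\Phi(Z):=\max_{\theta\in\Delta_m}\cE(\mu_{Z,\theta})\qquad\text{subject to } a_i^\top z_i=b_i,\ i\in[m].
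\end{equation}
\item[2.] Take any $\theta$ that attains the maximum for this $Z$, and output the measure $\mu_{Z,\theta}$. Its atoms are the estimated components.
\end{itemize}
With uniform $\theta$, the first term of $\cE$ is the objective of Hand and Joshi divided by $m^2$. For any fixed $\theta$, the second term is the nuclear norm of the matrix with columns $\sqrt{\theta_i}(z_i-\sum_j\theta_jz_j)$. Hence $\Phi$ is convex. In Section \ref{sec:sdp} we write \eqref{prog} as a semidefinite program of size polynomial in $m$ and $d$.

The candidate output is the \emph{equilibrium measure} $\mu^\sharp=\sum_pw_p\delta_{\beta_p}$, which is the unique maximizer of $\cE$ among probability measures on $\{\beta_1,\dots,\beta_k\}$. It does not depend on the data. Let $\cA=\{p:w_p>0\}$ and $V=\mathrm{span}\{\beta_p-\beta_q\}$. Lemma \ref{energy} shows that the atoms of $\mu^\sharp$ have the same affine hull as $K$. In particular, $\cA=[k]$ if the components are affinely independent. Let $c$ and $\Gamma$ be the mean and covariance of $\mu^\sharp$, and put
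\begin{equation}\label{up}
v_{pq}=\frac{\beta_p-\beta_q}{\|\beta_p-\beta_q\|_2},\qquad g_p=\Gamma^{-1/2}(\beta_p-c),\qquad u_p=2\sum_{q\ne p}w_qv_{pq}+g_p,
\end{equation}
where the inverse is taken on $V$.

We now say which subsets are good. A \emph{core} consists of disjoint sets $G_p$, $p\in\cA$, of pure measurements of class $p$, with $\mathrm{span}\{a_i:i\in G_p\}=\R^d$, for which there are weights $t_i>0$ summing to one on each $G_p$, a number $\gamma\in(0,1)$, and decompositions
\begin{equation}\label{decomp}
\nu_ia_i=u_p+f_i+e_i,\qquad \nu_i\in\R,\quad e_i\in V^\perp,\quad i\in G_p,
\end{equation}
with two properties. The first is well-separation:
\begin{equation}\label{sep}
\|f_i\|_2\le\gamma w_p\ \text{ for } i\in G_p,\qquad \sum_{p\in\cA}\sum_{i\in G_p}w_pt_i\,e_ie_i^\top\preceq\gamma^2I .
\end{equation}
The second is balance:
\begin{equation}\label{bal}
\sum_{i\in G_p}t_if_i=\sum_{i\in G_p}t_ie_i=0\quad\text{for all }p\in\cA.
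\end{equation}

\begin{theorem}\label{thm:core}
If the measurements are consistent and contain a core, then \eqref{prog} has a minimizer and every output equals $\mu^\sharp$.
\end{theorem}

For $k=2$ we have $w_1=w_2=\frac12$ and $u_1=-u_2=2v_{12}$. Any subset of the data that satisfies the hypotheses of \cite[Theorem 1]{HJ} is then a core, with $e_i=0$ and uniform $t_i$. For $k\ge3$ the directions $u_p$ generally differ from those in \cite{HJ}, which depend on the class sizes. The main gain is that the $e_i$ are only bounded in operator norm. They may have length of order $\sqrt d$, so a measurement in a core may be almost orthogonal to $u_p$.

Our main result concerns the following model. For each $p$, draw $n$ independent vectors $a\sim N(0,\Sigma_p)$, where the $\Sigma_p$ are unknown and $I\preceq\Sigma_p\preceq\sigma^2I$. Call the pairs $(a,a^\top\beta_p)$ the \emph{planted} measurements. A planted measurement of class $p$ is \emph{supporting} if $a^\top\beta_p=\max_qa^\top\beta_q$. An adversary who sees everything may add any number of consistent measurements, and may delete planted measurements that are not supporting.

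The \emph{aspect ratio} $\kappa$ of a simplex is its diameter divided by its smallest altitude. A regular simplex has $\kappa\le\sqrt2$. We measure errors in the energy distance
\[
\cD(\mu,\mu')=-\iint\|x-y\|_2\,d(\mu-\mu')(x)\,d(\mu-\mu')(y).
\]
It is nonnegative, and its square root is a metric \cite{SR}.

\begin{theorem}\label{thm:gauss}
There is an absolute constant $C$ with the following property. Let $\beta_1,\dots,\beta_k$ be affinely independent with aspect ratio $\kappa$, let $\delta\in(0,1)$, and suppose that
\[
n\ge\Lambda\,\big(d+\log(k/\delta)\big),\qquad\text{where }\ \Lambda=e^{C\sigma^2k}(\sqrt k\,\kappa)^{3k}.
\]
With probability at least $1-\delta$, the following hold simultaneously for all finite consistent data sets that contain the supporting planted measurements.
\begin{itemize}
\item[(a)] Every output equals $\mu^\sharp$, whose support is exactly $\{\beta_1,\dots,\beta_k\}$.
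\item[(b)] Suppose each $b_i$ is changed by at most $\eta$, the constraints are relaxed to $|a_i^\top z_i-b_i|\le\eta$, and each of the two steps is solved to within $\eta$ in objective value. Then the output $\hat\mu$ satisfies $\cD(\hat\mu,\mu^\sharp)\le\Lambda\eta$.
\end{itemize}
\end{theorem}

The next theorem shows that a factor exponential in $k$ is needed by every method, whether or not it is efficient.

\begin{theorem}\label{thm:lower}
Let $k\ge3$, $d\ge2k$, $\kappa\ge2k$, $\Sigma_p=I$ and $n\le\frac d8\left(\frac{\kappa}{2k}\right)^{k-2}$. For every estimator there are a simplex of aspect ratio at most $\kappa$ and an adversary, who adds at most $n$ consistent measurements and deletes none, such that the estimator fails to return $\{\beta_1,\dots,\beta_k\}$ with probability at least $3/8$.
\end{theorem}

Thus, for standard Gaussian planted measurements, $k\ge3$, $d\ge2k$ and $\kappa\ge4k^2$, the optimal sample size is $\kappa^{\Theta(k)}d$, and \eqref{prog} achieves it up to the constant in the exponent.

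We record two further consequences. The first removes affine independence for ordinary mixed linear regression.

\begin{corollary}\label{cor:peel}
Let $\beta_1,\dots,\beta_k$ be distinct, and let the data consist of all planted measurements and any number of other pure ones. Run the method, delete the measurements that are fit by an atom of the output, and repeat. If $n\ge C'(d+\log(1/\delta))$, then with probability at least $1-\delta$ this finds exactly the $k$ components in at most $\lceil k/2\rceil$ rounds. Here $C'$ depends only on $\sigma$ and on the pairwise distances of the components.
\end{corollary}

The second covers max-linear regression, where $\alpha=1$, and mixtures of linear experts with arbitrary unknown gating probabilities bounded below by $\alpha$. The guarantees for max-linear regression in \cite{Ghosh,KBL} require an initialization stage. In particular, the convex program in \cite{KBL} is built from an accurate initial estimate.

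\begin{corollary}\label{cor:gate}
Let the components be affinely independent. Let $(a_i,b_i)$ be i.i.d.\ and consistent, with $a_i\sim N(0,I)$ and $\Pr(b_i=\max_qa_i^\top\beta_q\mid a_i)\ge\alpha>0$. If $m\ge C\alpha^{-1}k\Lambda(d+\log(k/\delta))$, then with probability at least $1-\delta$ every output has support $\{\beta_1,\dots,\beta_k\}$.
\end{corollary}

\subsection{Discussion and future work}

The theorem in \cite{HJ} recovers every $z_i$, whereas ours recovers only those of positive weight. For $k\ge3$ this cannot be avoided. Just $k$ correct measurements can defeat every convex objective that treats the variables symmetrically, whatever the rest of the data is.

\begin{proposition}\label{prop:nogo}
Let the data be pure, let $K$ be a simplex with $k\ge3$ vertices, and let $Z^\sharp$ assign to each measurement the vector of its class. Suppose each class $p$ has a measurement whose hyperplane meets the facet opposite $\beta_p$. Then no convex function of $(z_1,\dots,z_m)$ that is invariant under permutations has $Z^\sharp$ as its unique minimizer subject to $a_i^\top z_i=b_i$.
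\end{proposition}

Nothing is lost for pure data, since the labels can be read off from \eqref{problem} once the components are known.

Reweighting alone would not give Theorem \ref{thm:gauss}. For standard Gaussian data and bounded components, the feasible points $z_i=b_ia_i/\|a_i\|_2^2$ have length $O(\sqrt{\log m/d})$, so every weighted sum of their distances is small. These points spread over many directions, and it is the nuclear norm that penalizes this.

On clean i.i.d.\ data, the methods in \cite{YCS,CQW} depend much better on $k$ than ours does. Theorem \ref{thm:lower} uses additions that are consistent but not pure, and simplices that are not regular. It leaves open whether an efficient method can work with $\mathrm{poly}(k)\,d$ planted measurements if all additions are pure, or if $\kappa$ is bounded. The gap between the exponents $k-2$ and $3k$ is also open. Finally, our guarantees do not allow gross outliers, that is, hyperplanes far from $K$.

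\subsection{Organization of the paper}

Section \ref{sec:notation} fixes notation. Section \ref{sec:proof} proves the results above. Section \ref{sec:sdp} gives the semidefinite form of \eqref{prog}.

\subsection{Notation}\label{sec:notation}

We write $[m]=\{1,\dots,m\}$, and $P_W$ is the orthogonal projector onto a subspace $W$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is its dual, the nuclear norm. Measurements are indexed by $i,j$ and classes by $p,q$. In a sum over the measurements of a core, $p$ denotes the class of $i$. The letters $C,C_1,C_2$ denote absolute constants.

\section{Proofs}\label{sec:proof}

We show that a core is a dual certificate for \eqref{prog}, and then construct a core inside a Gaussian sample. We use the pinching inequality: for orthogonal projectors $Q$ and $\Pi$,
\begin{equation}\label{pinch}
\|M\|_*\ge\|QM\Pi\|_*+\|(I-Q)M(I-\Pi)\|_* .
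\end{equation}
It holds because the two blocks have orthogonal row spaces and orthogonal column spaces, and their sum is the average of $M$ and $(2Q-I)M(2\Pi-I)$.

\begin{lemma}\label{energy}
\begin{itemize}
\item[(a)] If $\mu$ maximizes $\cE$ among the probability measures on a finite set, then $\cD(\mu,\mu')\le\cE(\mu)-\cE(\mu')$ for every probability measure $\mu'$ on that set. In particular, the maximizer is unique.
\item[(b)] $\cE(\mu)\le\cE(\mu^\sharp)$ for every $\mu$ supported in $K$.
\item[(c)] The points $\{\beta_p:p\in\cA\}$ have the same affine hull as $K$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\mu_s=(1-s)\mu+s\mu'$. We have $\Cov(\mu_s)\succeq(1-s)\Cov(\mu)+s\Cov(\mu')$, and $X\mapsto\tr X^{1/2}$ is monotone and concave. Expanding the double integral gives
\[
\cE(\mu)\ge\cE(\mu_s)\ge(1-s)\cE(\mu)+s\cE(\mu')+s(1-s)\cD(\mu,\mu').
\]
Rearrange, divide by $s$ and let $s\to0$.

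(b) Let $X\sim\mu$. Since $X\in K$, there is a random vector $Y\in\{\beta_1,\dots,\beta_k\}$ with $\mathbb E[Y\mid X]=X$. Then $\Cov(Y)\succeq\Cov(X)$. For an independent copy $(X',Y')$, Jensen's inequality gives $\mathbb E\|Y-Y'\|_2\ge\mathbb E\|X-X'\|_2$. So the law of $Y$ has energy at least $\cE(\mu)$, and by definition at most $\cE(\mu^\sharp)$.

(c) Let $W$ be the range of $\Gamma$, and suppose $\beta_q-c\notin W$. The covariance of $(1-s)\mu^\sharp+s\delta_{\beta_q}$ is $(1-s)MM^\top$, where $M=[\,\Gamma^{1/2},\ \sqrt s(\beta_q-c)\,]$. By \eqref{pinch},
\[
\|M\|_*\ge\tr\Gamma^{1/2}+\sqrt s\,\|P_{W^\perp}(\beta_q-c)\|_2.
\]
The double integral changes by $O(s)$. So the energy increases for small $s>0$, which is a contradiction.
\end{proof}

By part (c), $\Gamma$ has range $V$, and \eqref{up} gives
\begin{equation}\label{frame}
\sum_pw_pg_p=0,\qquad\sum_pw_pg_pg_p^\top=P_V,\qquad\sum_pw_pg_p^\top\beta_p=\tr\Gamma^{1/2}.
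\end{equation}
Since $\|u_p-g_p\|_2\le2$ and $\dim V\le k-1$, it follows that
\begin{equation}\label{ubound}
\|u_p\|_2\le3w_p^{-1/2}\ \text{ for }p\in\cA,\qquad\sum_pw_p\|u_p\|_2^2\le9k.
\end{equation}

Given a core, let $\theta^\sharp_i=w_pt_i$ for $i\in G_p$, and let $\theta^\sharp_i=0$ off the core. Given also any $Z$, put
\[
h_i=z_i-\beta_p,\qquad\bar h_p=\sum_{j\in G_p}t_jh_j,\qquad\tilde h_i=h_i-\bar h_p\qquad(i\in G_p).
\]
Let $H$ be the matrix with columns $(\theta_i^\sharp)^{1/2}P_{V^\perp}\tilde h_i$, and let
\[
R(Z)=\sum_i\theta^\sharp_iw_p\|\tilde h_i\|_2+\|H\|_* .
\]

\begin{lemma}\label{growth}
For every core and every $Z\in(\R^d)^m$,
\[
\cE(\mu_{Z,\theta^\sharp})\ge\cE(\mu^\sharp)+\sum_i\theta^\sharp_i\nu_ia_i^\top h_i+(1-\gamma)R(Z).
\]
\end{lemma}

\begin{proof}
Write $\theta=\theta^\sharp$. All sums are over the core. If $i\in G_p$, $j\in G_q$ and $p\ne q$, then $\|z_i-z_j\|_2\ge\|\beta_p-\beta_q\|_2+v_{pq}^\top(h_i-h_j)$. Within a class, $\sum_{j\in G_p}t_j\|z_i-z_j\|_2\ge\|\tilde h_i\|_2$ by the triangle inequality. Summing, and using $v_{pq}=-v_{qp}$,
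\begin{equation}\label{first}
\sum_{i,j}\theta_i\theta_j\|z_i-z_j\|_2\ge\sum_{p,q}w_pw_q\|\beta_p-\beta_q\|_2+\sum_pw_p(u_p-g_p)^\top\bar h_p+\sum_i\theta_iw_p\|\tilde h_i\|_2.
\end{equation}

Let $\bar z=\sum_i\theta_iz_i$, and let $M$ have columns $\sqrt{\theta_i}(z_i-\bar z)$. Let $\Pi$ project onto the span of the vectors $(\sqrt{\theta_i}\,1_{i\in G_p})_i$, $p\in\cA$. Then $M\Pi$ has columns $\sqrt{\theta_i}(\beta_p+\bar h_p-\bar z)$, and $P_{V^\perp}M(I-\Pi)=H$. The matrix $Y$ with columns $\sqrt{\theta_i}g_p$ satisfies $YY^\top=P_V$. By \eqref{pinch} and \eqref{frame},
\begin{equation}\label{second}
\|M\|_*\ge\langle Y,P_VM\Pi\rangle+\|H\|_*=\tr\Gamma^{1/2}+\sum_pw_pg_p^\top\bar h_p+\|H\|_* .
\end{equation}
Adding \eqref{first} and \eqref{second} gives
\begin{equation}\label{sum}
\cE(\mu_{Z,\theta})\ge\cE(\mu^\sharp)+\sum_pw_pu_p^\top\bar h_p+R(Z).
\end{equation}
On the other hand,
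\begin{align}
\sum_i\theta_i\nu_ia_i^\top h_i&=\sum_pw_pu_p^\top\bar h_p+\sum_i\theta_if_i^\top\tilde h_i+\sum_i\theta_ie_i^\top P_{V^\perp}\tilde h_i\label{usebal}\\
&\le\sum_pw_pu_p^\top\bar h_p+\gamma R(Z).\label{usesep}
\end{align}
Here \eqref{usebal} follows from \eqref{decomp} and \eqref{bal}. For \eqref{usesep} we applied \eqref{sep}, whose second part says that the matrix with columns $\sqrt{\theta_i}e_i$ has operator norm at most $\gamma$. Combining \eqref{sum} and \eqref{usesep} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:core}]
By consistency there is a feasible point with every $z_i\in K$. Its objective value is at most $\cE(\mu^\sharp)$, by Lemma \ref{energy}(b). For any feasible $Z$ we have $a_i^\top h_i=0$ on the core, so Lemma \ref{growth} gives $\Phi(Z)\ge\cE(\mu^\sharp)+(1-\gamma)R(Z)$. Hence the minimum is attained and equals $\cE(\mu^\sharp)$, and every minimizer $Z$ has $R(Z)=0$.

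For such a $Z$ we have $h_i=\bar h_p$ on $G_p$. So $\bar h_p$ is orthogonal to the spanning set $\{a_i:i\in G_p\}$, and it vanishes. Therefore $\mu_{Z,\theta^\sharp}=\mu^\sharp$, and this measure attains $\Phi(Z)$. By Lemma \ref{energy}(a), no other measure on $\{z_1,\dots,z_m\}$ does.
\end{proof}

\subsection{Construction of a Core from Gaussian Measurements}

Let
\[
w_0=\min_{p\in\cA}w_p,\qquad T=24\sigma\sqrt k,\qquad\chi=e^{-T^2}\big(w_0^{3/2}/3\big)^{k-1}.
\]
We select measurements by a condition on at most $k$ of their $d$ coordinates. The fraction that we keep is therefore bounded below independently of $d$.

\begin{lemma}\label{exists}
Let the components be distinct and let $n\ge C_1\chi^{-1}(d+\log(k/\delta))$. With probability at least $1-\delta$, the planted measurements contain a core with $\gamma=\frac12$ such that, for all $p\in\cA$,
\begin{itemize}
\item[(i)] $0\le\nu_i\le\|u_p\|_2/T$ for $i\in G_p$;
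\item[(ii)] $\sum_{i\in G_p}t_i|a_i^\top h|\ge\frac{\chi}{32}\|h\|_2$ for all $h\in\R^d$;
\item[(iii)] $a_i=a_i'+a_i''$, where $\|a_i'\|_2\le2\sigma T$, $a_i''\in V^\perp$ and $\sum_{i\in G_p}t_ia_i''a_i''^\top\preceq16\sigma^2I$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $p\in\cA$ and let $S=\Sigma_p^{1/2}$. Write $u_p=\rho S\omega$, where $\omega$ is a unit vector and $0\le\rho\le\|u_p\|_2$. Let $U$ be the span of $\omega$ and $SV$. A planted vector of class $p$ can be written as
\[
a=S(\tau\omega+x+y),\qquad\tau\in\R,\quad x\in U\cap\omega^\perp,\quad y\in U^\perp,
\]
where $\tau,x,y$ are independent standard Gaussians in their spaces. Note that $Sy\in V^\perp$ and $\dim(U\cap\omega^\perp)\le k-1$. Call $a$ \emph{good} if
\[
T\le\tau\le T+1\quad\text{and}\quad\|x\|_2\le\sqrt k\,w_p^{3/2}.
\]
The first event has probability at least $e^{-T^2}$. The second holds if every coordinate of $x$ is at most $w_p^{3/2}$ in absolute value, and each coordinate does so with probability at least $w_p^{3/2}/3$. So $a$ is good with probability at least $\chi$.

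Let $N=\lceil C_2(d+\log(k/\delta))\rceil$, and choose $C_1$ so that $n\chi\ge2N$. By Chernoff's bound, there are at least $N$ good vectors except with probability $e^{-N/4}$. Condition on this, and let $a_1,\dots,a_N$ be the first $N$ of them. They are i.i.d.\ with the law of $a$ given that it is good. Under that law, $y$ is still standard Gaussian and $\zeta=(x+y)/\tau$ is symmetric. For a unit vector $h$, the event $|a^\top h|\le\chi/16$ has probability at most $\chi/16$ before conditioning, because $\Sigma_p\succeq I$, and hence at most $1/16$ after it.

We use two standard facts \cite[Sections 7.3 and 8.3]{Ver}. A $d\times N$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt d+s$ except with probability $2e^{-s^2/C}$. For a class of sets of VC dimension $O(d)$, such as halfspaces or slabs, all empirical frequencies in $N$ samples are within $C\sqrt{(d+s)/N}$ of their probabilities, except with probability $e^{-s}$. So if $C_2$ is large, the following hold with total failure probability at most $\delta/k$, including the Chernoff step:
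\begin{align}
&\textstyle\sum_{i\le N}y_iy_i^\top\preceq4N\,I,\label{E1}\\
&\#\{i:h^\top\zeta_i\le0\}\ge N/4\quad\text{for all }h,\label{E2}\\
&\#\{i:|a_i^\top h|\le\chi/16\}\le N/8\quad\text{for all unit }h.\label{E3}
\end{align}

Consider the compact convex set $\{\sum_it_i\zeta_i:t\in\Delta_N,\ t_i\le4/N\}$. It meets every halfspace $\{\zeta:h^\top\zeta\le0\}$, as we see by taking $t$ uniform on the indices in \eqref{E2}. So it cannot be strictly separated from the origin, and it contains the origin. Fix $t\in\Delta_N$ with $t_i\le4/N$ and $\sum_it_i\zeta_i=0$, and let $G_p$ be its support. Define
\[
\nu_i=\rho/\tau_i,\qquad f_i=\nu_iSx_i,\qquad a_i''=Sy_i,\qquad e_i=\nu_ia_i'' .
\]
Then \eqref{decomp} and (i) hold. Projecting $\sum_it_i\zeta_i=0$ onto $U$ and onto $U^\perp$ gives \eqref{bal}. The indices in \eqref{E3} carry weight at most $1/2$. This gives (ii), and therefore the spanning condition. Property (iii) follows from \eqref{E1}, from $t_i\le4/N$, and from $\|a_i-a_i''\|_2\le\sigma(T+1+\sqrt k)$.

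Carry this out for every $p\in\cA$. By (i), (iii) and \eqref{ubound},
\[
\|f_i\|_2\le\frac{3w_p^{-1/2}}{T}\,\sigma\sqrt k\,w_p^{3/2}=\frac{w_p}8,\qquad
\sum_{p}\sum_{i\in G_p}w_pt_ie_ie_i^\top\preceq\frac{9k\cdot16\sigma^2}{T^2}I=\frac14I .
\]
So \eqref{sep} holds with $\gamma=\frac12$.
\end{proof}

To obtain Theorem \ref{thm:gauss}, we must bound $w_0$ and check that this core consists of supporting measurements.

\begin{lemma}\label{simplex}
If the components are affinely independent, then for all $p\ne q$,
\[
\sqrt{w_p}\ge\frac1{16\sqrt k\,\kappa}\qquad\text{and}\qquad u_p^\top(\beta_p-\beta_q)\ge2w_p\|\beta_p-\beta_q\|_2 .
\]
\end{lemma}

\begin{proof}
All $w_p$ are positive by Lemma \ref{energy}(c). So $s\mapsto\cE((1-s)\mu^\sharp+s\delta_{\beta_p})$ is smooth on a two-sided neighborhood of $0$, and its derivative vanishes at $0$. In terms of the convex function
\[
\varphi(x)=2\sum_qw_q\|x-\beta_q\|_2+\tfrac12(x-c)^\top\Gamma^{-1/2}(x-c),\qquad x\in c+V,
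\]
this says that
\begin{equation}\label{potential}
\varphi(\beta_p)=2\sum_{q,q'}w_qw_{q'}\|\beta_q-\beta_{q'}\|_2+\tfrac12\tr\Gamma^{1/2}\quad\text{for every }p.
\end{equation}
The vector $u_p+2w_pv_{qp}$ is a subgradient of $\varphi$ at $\beta_p$. Hence $0=\varphi(\beta_q)-\varphi(\beta_p)\ge(u_p+2w_pv_{qp})^\top(\beta_q-\beta_p)$, which is the second claim.

Let $L$ be the diameter of $K$. Then $\tr\Gamma\le L^2/2$, so $\tr\Gamma^{1/2}\le L\sqrt{k/2}$, and \eqref{potential} gives
\[
(\beta_p-c)^\top\Gamma^{-1/2}(\beta_p-c)\le2\varphi(\beta_p)\le4\sqrt k\,L.
\]
Let $\ell\ge L/\kappa$ be the altitude at $\beta_p$, and let $\xi\in V$ be the inner unit normal of the opposite facet. Then $\xi^\top(\beta_p-c)=(1-w_p)\ell$ and $\xi^\top\Gamma\xi=w_p(1-w_p)\ell^2$. By two applications of the Cauchy--Schwarz inequality,
\[
(1-w_p)^2\ell^2\le4\sqrt k\,L\ \xi^\top\Gamma^{1/2}\xi\le4\sqrt k\,L\sqrt{w_p}\,\ell .
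\]
This proves the first claim if $w_p\le\frac12$. Otherwise it is immediate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
By Lemma \ref{simplex}, $(w_0\chi)^{-1}\le e^{576\sigma^2k}\,3^k(16\sqrt k\kappa)^{3k}$. So, by the choice of $C$, we can make $\Lambda$ exceed any given absolute multiple of $\sigma T/(w_0\chi)$. In particular, Lemma \ref{exists} applies. For $i\in G_p$ and $q\ne p$, Lemma \ref{simplex} gives
\[
\nu_ia_i^\top(\beta_p-\beta_q)=(u_p+f_i)^\top(\beta_p-\beta_q)\ge\tfrac32w_p\|\beta_p-\beta_q\|_2>0 .
\]
Since $\nu_i\ge0$, the measurement is supporting. So every data set under consideration contains the core, and (a) follows from Theorem \ref{thm:core}.

For (b), a feasible point with all $z_i\in K$ still exists. So the computed $Z$ has $\Phi(Z)\le\cE(\mu^\sharp)+\eta$. On the core we have $|a_i^\top h_i|\le2\eta$, and $\sum_i\theta_i^\sharp\nu_i\le3\sqrt k/T\le\frac18$ by (i) and \eqref{ubound}. With $\mu'=\mu_{Z,\theta^\sharp}$, Lemma \ref{growth} gives
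\[
\cE(\mu^\sharp)+\eta\ge\Phi(Z)\ge\cE(\mu')\ge\cE(\mu^\sharp)-\tfrac14\eta+\tfrac12R(Z).
\]
Thus $R(Z)\le3\eta$ and $\Phi(Z)-\cE(\mu')\le2\eta$. Let $\mu_Z$ be the measure that attains $\Phi(Z)$. By Lemma \ref{energy}(a),
\begin{equation}\label{twoD}
\cD(\mu_Z,\mu')\le2\eta,\qquad\cD(\mu_Z,\hat\mu)\le\eta .
\end{equation}
The bound on $R(Z)$ gives $\sum_i\theta_i^\sharp\|\tilde h_i\|_2\le3\eta/w_0$. By (iii), any matrix with columns $\pm(\theta_i^\sharp)^{1/2}a_i''$ has norm at most $4\sigma$, so $\sum_i\theta_i^\sharp|a_i''^\top\tilde h_i|\le4\sigma\|H\|_*\le12\sigma\eta$. Using (ii) and $\bar h_p=h_i-\tilde h_i$,
\[
\frac\chi{32}\sum_pw_p\|\bar h_p\|_2\le\sum_i\theta^\sharp_i|a_i^\top\bar h_p|\le2\eta+\frac{6\sigma T\eta}{w_0}+12\sigma\eta .
\]
Hence $\sum_i\theta_i^\sharp\|h_i\|_2$ is at most an absolute multiple of $\sigma T\eta/(w_0\chi)$. Finally, $\cD(\mu',\mu^\sharp)$ is the integral against $\mu'-\mu^\sharp$ of the $2$-Lipschitz function $x\mapsto\int\|x-y\|_2\,d(\mu^\sharp-\mu')(y)$. It is therefore at most $2\sum_i\theta_i^\sharp\|h_i\|_2$. Combine this with \eqref{twoD} and the triangle inequality for $\sqrt{\cD}$.
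\end{proof}

Part (b) locates the components to within a multiple of $\eta$ that does not depend on $d$. To see this, let $F_r(x)=\frac1r\int_r^{2r}e^{-\|x\|_2^2/s^2}ds$. The identity $\sqrt\pi\|x\|_2=\int_0^\infty(1-e^{-\|x\|_2^2/s^2})\,ds$, the positive definiteness of Gaussian kernels and the Cauchy--Schwarz inequality give
\[
\sup_x|F_r*(\hat\mu-\mu^\sharp)(x)|^2\le\sqrt\pi\,\cD(\hat\mu,\mu^\sharp)/r .
\]
For $\eta>0$ and $r=32\Lambda\eta/w_0^2$, the right side is at most $(w_0/4)^2$. So the set $\{F_r*\hat\mu\ge3w_0/4\}$ contains every $\beta_p$, and each of its points is within $2r\sqrt{\log(2/w_0)}$ of some $\beta_p$.

\begin{proof}[Proof of Corollary \ref{cor:peel}]
Remove from $\{\beta_1,\dots,\beta_k\}$ the atoms of its equilibrium measure, and repeat. This gives a deterministic sequence of subconfigurations. By Lemma \ref{energy}(c), each step removes at least two points unless only one is left. Apply Lemma \ref{exists}, with $\delta/k$, to each subconfiguration with at least two points. Almost surely, no planted measurement is fit by the vector of another class. So, by induction, the data in each round is pure for the remaining classes and contains all their planted measurements, and Theorem \ref{thm:core} applies. If one class remains, the optimal value is $0$. All $z_i$ are then equal, and they equal the last component because its planted vectors span $\R^d$.
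\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gate}]
If $b_i=\max_qa_i^\top\beta_q$, mark $i$ with probability $\alpha/\Pr(b_i=\max_qa_i^\top\beta_q\mid a_i)$. Then each index is marked with probability $\alpha$, independently of $a_i$. Let $n=\lceil\Lambda(d+\log(2k/\delta))\rceil$. By Chernoff's bound, at least $kn$ indices are marked, except with probability $\delta/2$. Split the first $kn$ into $k$ groups, and regard the vectors in group $p$ as the planted vectors of class $p$. Every supporting planted measurement is then in the data, so Theorem \ref{thm:gauss} applies.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $s=k-2$ and $\varepsilon=2k/\kappa\le1$. Let $\beta_1,\dots,\beta_{k-1}$ be the vertices of a regular simplex $B$ of inradius $1$, centered at the origin in an $s$-dimensional subspace $V_0$. Draw $\beta_k$ uniformly from the sphere of radius $\varepsilon$ in $V_0^\perp$. Then $K$ has diameter $\sqrt{2s(s+1)}\le2k$. Its altitudes are $\varepsilon$ and $(s+1)\varepsilon/\sqrt{1+\varepsilon^2}\ge\varepsilon$, so its aspect ratio is at most $\kappa$. It suffices to bound the failure probability on average over $\beta_k$. We condition on the planted measurements of the first $k-1$ classes and on any randomness in the estimator.

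Let $(a_i,b_i)$, $i\in[n]$, be the planted measurements of class $k$, and let
\[
J=\{i:\|P_{V_0}a_i\|_2<|b_i|\}.
\]
Here $b_i\sim N(0,\varepsilon^2)$ is independent of $P_{V_0}a_i$, whose density is at most $(2\pi)^{-s/2}$. The volume of the unit ball of $V_0$ and the $s$th absolute moment of $b_i$ then give
\[
\Pr(i\in J)\le\frac{\mathbb E|b_i|^s}{2^{s/2}\,\mathrm{\Gamma}(\frac s2+1)}=\varepsilon^s\,\frac{\mathrm{\Gamma}(\frac{s+1}2)}{\sqrt\pi\,\mathrm{\Gamma}(\frac s2+1)}\le\varepsilon^s,
\]
where $\mathrm\Gamma(\cdot)$ is the gamma function. So $\mathbb E|J|\le d/8$, and $|J|<d/2$ with probability at least $3/4$.

For $J'\subset[n]$, let $W_{J'}$ be the span of $V_0$ and $\{a_i:i\in J'\}$. Let $O_{J'}$ be the orthogonal map that is the identity on $W_{J'}$ and minus the identity on its complement. Define
\[
\Psi_{J'}(\beta_k,a_1,\dots,a_n)=(O_{J'}\beta_k,O_{J'}a_1,\dots,O_{J'}a_n).
\]
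This map is an involution. It preserves the joint law, because once we condition on $\{a_i:i\in J'\}$, it applies to the other vectors a fixed orthogonal map that preserves $V_0^\perp$. It also preserves every $b_i$ and every $P_{V_0}a_i$, and hence the set $J$. So the map $\Psi$ that equals $\Psi_{J'}$ on the event $\{J=J'\}$ is again a measure-preserving involution.

The adversary adds the measurements $(O_Ja_i,b_i)$, $i\notin J$, and presents all the data in lexicographic order. The added measurements are consistent, because $|b_i|\le\|P_{V_0}O_Ja_i\|_2$ and $B$ contains the unit ball of $V_0$. An outcome and its image under $\Psi$ produce the same data.

If $|J'|<d/2$, then $W_{J'}\cap V_0^\perp$ is a proper subspace of $V_0^\perp$ that is independent of $\beta_k$. So, almost surely on the $\Psi$-invariant event $\{|J|<d/2\}$, we have $O_J\beta_k\ne\beta_k$. On this event the estimator errs at an outcome or at its image. Its failure probability is therefore at least $\frac12\cdot\frac34$.
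\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nogo}]
Let measurement $i_p$ of class $p$ meet the opposite facet at $\sum_qQ_{pq}\beta_q$. Here $Q$ is a stochastic matrix with zero diagonal. Let $\pi$ be a stationary distribution of $Q$. Change $Z^\sharp$ at these $k$ indices only, by setting
\[
z_{i_p}=(1-\pi_p)\beta_p+\pi_p\sum_qQ_{pq}\beta_q .
\]
The new point is feasible, and it differs from $Z^\sharp$ because some $\pi_p$ is positive. The matrix $I-\mathrm{diag}(\pi)+\mathrm{diag}(\pi)Q$ is doubly stochastic. By Birkhoff's theorem, the new point is a convex combination of permutations of $Z^\sharp$. Its objective value is therefore no larger.
\end{proof}

\section{Semidefinite Formulation}\label{sec:sdp}

In this section we show that the first step of the method is the following program, in the variables $Z$, $\lambda\in\R$, $s\in\R^m$, $z_0\in\R^d$ and symmetric matrices $X\in\R^{d\times d}$, $W\in\R^{m\times m}$:
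\begin{equation}\label{sdp}
\begin{aligned}
\text{minimize}\quad&\lambda+\tfrac12\tr X\\
\text{subject to}\quad&a_i^\top z_i=b_i,\qquad\begin{pmatrix}X&z_i-z_0\\(z_i-z_0)^\top&s_i\end{pmatrix}\succeq0,&&i\in[m],\\
&W\succeq0,\qquad W_{ij}+\|z_i-z_j\|_2+\tfrac14(s_i+s_j)\le\lambda,&&i,j\in[m].
\end{aligned}
\end{equation}
The second step is the maximization of a concave function over $\Delta_m$.

\begin{proposition}
For fixed feasible $Z$, the infimum of \eqref{sdp} over the other variables is $\Phi(Z)$.
\end{proposition}

\begin{proof}
Replacing $X$ by $X+\epsilon I$, we may restrict to $X\succ0$. The best choice of $s$ is then $s_i=(z_i-z_0)^\top X^{-1}(z_i-z_0)$. Let $A_{ij}=\|z_i-z_j\|_2+\frac14(s_i+s_j)$. Since $\tr M^{1/2}=\inf_{X\succ0}\frac12(\tr X+\tr X^{-1}M)$ for $M\succeq0$, we have
\[
\cE(\mu_{Z,\theta})=\inf_{X\succ0,\,z_0}\ \tfrac12\tr X+\theta^\top A\theta .
\]
The function under the infimum is convex in $(X,z_0)$. It is concave in $\theta\in\Delta_m$, because $\cD\ge0$ implies $x^\top Ax\le0$ whenever $\sum_ix_i=0$. By Sion's minimax theorem \cite{Sion},
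\[
\Phi(Z)=\inf_{X\succ0,\,z_0}\ \tfrac12\tr X+\lambda^\circ,\qquad\lambda^\circ=\max_{\theta\in\Delta_m}\theta^\top A\theta .
\]
It remains to show that $\lambda^\circ$ is the least $\lambda$ for which some $W\succeq0$ has $W_{ij}+A_{ij}\le\lambda$ for all $i,j$. Averaging these inequalities with weights $\theta_i\theta_j$ shows that any such $\lambda$ is at least $\lambda^\circ$. Conversely, let $\theta^\circ$ attain $\lambda^\circ$. First order optimality gives $(A\theta^\circ)_i\le\lambda^\circ$ for all $i$. The matrix $W=-(I-\theta^\circ\mathbf 1^\top)^\top A(I-\theta^\circ\mathbf 1^\top)$ is positive semidefinite, and
\[
W_{ij}+A_{ij}=(A\theta^\circ)_i+(A\theta^\circ)_j-\lambda^\circ\le\lambda^\circ.\qedhere
\]
\end{proof}

\end{document}
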